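# The Limits of Noise-Tolerant Lifting for Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lifted belief propagation saves work by merging atoms that behave identically, but evidence tends to leave few such atoms. A common remedy is to edit part of the evidence before lifting, as noise-tolerant hypercubes do (Singla, Nath, and Domingos 2014). We determine how much any such edit can achieve in two settings. The first is a dense exchangeable binary relation on $n$ objects, in a Markov logic network with a transitivity clause. Here the fraction of edited tuples has a sharp threshold. Above it, a constant number of hypercubes suffices. Below it, every edit leaves $\Omega(n^2)$ supernodes. The main step is to show that only $e^{o(n^2)}$ relations are unions of supernodes in such a lifted network with $o(n^2)$ supernodes. The second setting is a pairwise network of bounded degree with independently noisy evidence. Here lifted networks of bounded size exist at every tolerance if and only if the graphs can be cut cheaply into bounded pieces. On expanders, a small tolerance leaves $\Omega(n/\log n)$ supernodes. Both lower bounds hold with high probability, need no complexity assumption, and allow the edit to depend on the evidence.

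## 1 Introduction

Relational models describe large probability distributions with a few rules. Lifted inference tries to make computation similarly compact. Lifted belief propagation (Singla and Domingos 2008) does so by running belief propagation (BP) on a network of *supernodes*, each a set of atoms that exchange identical messages. Once evidence is included, this network is often nearly as large as the ground network.

Singla, Nath, and Domingos (2014) proposed two remedies. *Early stopping* halts the construction of the lifted network before it converges. *Noise-tolerant hypercubes* replace the evidence by a nearby union of product sets, and then lift the result. The second idea raises a general question. How small can the lifted network become if we may edit a small fraction of the evidence?

There are reasons to hope for much more than hypercubes offer. Lifted BP needs neither interchangeable objects nor automorphisms. It only needs certain counts to agree. A strongly regular graph, for example, can look random and still give a constant number of supernodes under a transitivity clause. A clever edit might therefore keep most of the data and still make the counts agree.

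In this paper, we show that this does not happen in two basic settings.

First, consider a dense exchangeable binary relation, in a model with a transitivity clause. We identify a threshold $\Delta$ such that editing a fraction $\Delta+\varepsilon$ of the tuples gives a constant number of hypercubes, while editing a fraction $\Delta-\varepsilon$ saves at most a constant factor in supernodes (Theorem 2). In this setting hypercubes are asymptotically optimal among all ways of editing the evidence. The result rests on a count of all relations that admit a small lifted network (Theorem 1).

Second, consider a pairwise network of bounded degree with independently noisy evidence. An obvious strategy is to cut the graph into small pieces and merge identical pieces. We prove a lower bound for arbitrary edits in terms of the piece size that this strategy needs (Theorem 3). It characterizes the graph sequences that can be lifted to bounded size.

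## 2 Related Work

Van den Broeck and Davis (2012) showed that exact inference with binary evidence is #P-hard. Van den Broeck and Darwiche (2013) showed that evidence of bounded Boolean rank is tractable in domain-liftable models. They named the general strategy of editing the evidence *over-symmetric approximation*, and left its study for lifted BP to future work. Van den Broeck and Niepert (2015) use approximate symmetries inside a sampler. Luttermann et al. (2026) bound the error caused by symmetrizing factors. These works, like that of Singla, Nath, and Domingos (2014), study particular approximations. Our lower bounds apply to every edit.

Lifted network construction is a form of color refinement (Kersting, Ahmadi, and Natarajan 2009). Refinement separates the vertices of random graphs (Babai, Erdős, and Selkow 1980) and of randomly perturbed graphs (Anastos, Kwan, and Moore 2025). In those results the randomness comes last. In ours, a constant fraction of the input may be changed afterwards.

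The closest published counting result we know is that of Ferber, Jain, and Zhao (2018), who used anti-concentration to bound the number of Hadamard matrices by $2^{(1-c)n^2/2}$. In the terminology of Section 4, normalized Hadamard matrices have $O(1)$ profiles. Theorem 1 covers matrices with up to $cn^2$ profiles, which is the range needed for lifting. Theorem 3 has a qualitative analogue in ergodic theory, where Bernoulli actions of nonamenable groups are known not to be modular (see Epstein and Tsankov 2010).

We borrow several ideas. Conditioning on a random set of variables to decorrelate the rest follows Raghavendra and Tan (2012). Splitting a distribution into well-behaved pieces at small entropy cost is in the spirit of Eldan (2020). Passing to sums of copies inside a character sum follows Bourgain (2005). Counting classes through the chance of seeing a new one goes back to Good (1953). Lemma 2 is a high-dimensional central limit theorem (compare Zhai 2018), proved by Lindeberg's method.

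## 3 Lifted Belief Propagation

A *Markov logic network* (MLN; Richardson and Domingos 2006) is a set of weighted first-order clauses. Grounding it over the constants $[n]=\{1,\dots,n\}$ gives a factor graph with one Boolean variable per ground atom. A grounding of a clause with weight $w$ contributes a factor equal to $e^w$ when it is satisfied, and to $1$ otherwise.

*Lifted network construction* (LNC) starts, at iteration $0$, with one supernode for each predicate and truth value (true, false or unknown). Each further iteration has two steps.

1. Groundings of a clause form one *superfeature* if their atoms lie in the same supernodes, position by position.
2. Two atoms of a supernode stay together if, for every superfeature and position, they occupy that position equally often.

All groundings are kept. The fixed point is the *exact lifted network*, and BP beliefs are constant on its supernodes.

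Throughout, logarithms are natural, and "for large $n$" allows the threshold to depend on all the constants already chosen.

## 4 Noise Tolerance in Dense Relations

### Liftable Relations

Suppose the MLN contains the transitivity clause, which is standard in entity resolution:
$$R(x,y)\wedge R(y,z)\Rightarrow R(x,z).\tag{1}$$
The other clauses and the evidence are arbitrary. Let $sn_k(u,v)$ be the supernode of $R(u,v)$ after $k$ iterations. Counting occurrences in the first position of (1) shows that $sn_{k+1}(u,v)$ determines the multiset of pairs $(sn_k(u,w),sn_k(v,w))$, $w\in[n]$.

For $A\in\{0,1\}^{n\times n}$, write $G=AA^{\top}$. The *profile* of $(u,v)$ is the multiset of pairs $(G_{uw},G_{vw})$, $w\in[n]$. Let $N(A)$ be the number of distinct profiles.

If $A$ is a union of $R$-supernodes of iteration $k$, then $sn_{k+1}(u,v)$ determines $G_{uv}$, and $sn_{k+2}(u,v)$ determines the profile. Hence
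$$N(A)\le\text{the number of }R\text{-supernodes at iteration }k+2.\tag{2}$$

**Theorem 1.** *For every $\delta>0$ there is $c>0$ such that, for large $n$, at most $e^{\delta n^2}$ matrices $A\in\{0,1\}^{n\times n}$ have $N(A)\le cn^2$.*

The proof is in Section 6. The order $n^2$ is best possible, since $N(A)\le n^2$ for every $A$. Intuitively, a lifted network that saves more than a constant factor can retain only $o(1)$ bits per tuple.

Some clause like (1) is needed for this conclusion. If all clauses have two variables and no constants, and all predicates are unary or binary, then any regular graph as evidence gives a lifted network of bounded size. There are $2^{(1/2-o(1))n^2}$ regular graphs (McKay and Wormald 1990).

### Optimality of Hypercubes

Let $W:[0,1]^2\to[0,1]$ be measurable, and let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. A relation $A$ is *drawn from $W$* if, given the $U_u$, the pairs $(A_{uv},A_{vu})$ with $u<v$ are independent, and $A_{uv}=1$ with probability $W(U_u,U_v)$ for all $u\ne v$. Every infinitely exchangeable binary relation is a mixture of such models (Aldous 1981). Define
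$$\Delta=\iint\min(W,1-W),\qquad \operatorname{err}(P)=\frac1{n^2}\sum_{u\ne v}|P_{uv}-A_{uv}|.$$

**Theorem 2.** *Let $A$ be drawn from $W$, and let $\varepsilon>0$. There are $K=K(W,\varepsilon)$ and $c=c(\varepsilon)>0$ such that the following hold with probability tending to $1$.*

*(a) There is a partition of $[n]$ into at most $K$ blocks, and a union $A'$ of products of two blocks, with $\operatorname{err}(A')\le\Delta+\varepsilon$.*

*(b) Take any MLN containing (1), any evidence and any $k$, all possibly depending on $A$. If iteration $k+2$ has at most $cn^2$ supernodes of $R$, then every $P\in[0,1]^{n\times n}$ that is constant on the $R$-supernodes of iteration $k$ has $\operatorname{err}(P)\ge\Delta-\varepsilon$.*

*Proof.* For (a), choose $K$ and a union $\mathcal U$ of cells of the $K\times K$ grid on $[0,1]^2$ that differs from $\{W>1/2\}$ in measure at most $\varepsilon/2$. Set $A'_{uv}=1$ when $(U_u,U_v)\in\mathcal U$, and apply the law of large numbers.

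For (b), take $c$ from Theorem 1 with $\delta=\varepsilon^2/8$. With probability tending to $1$, the sum of $\min(W,1-W)$ over the points $(U_u,U_v)$, $u\ne v$, is at least $(\Delta-\varepsilon/2)n^2$. Condition on such $U_1,\dots,U_n$.

For a fixed $0/1$ matrix $P$, the quantity $n^2\operatorname{err}(P)$ is a sum of fewer than $n^2/2$ independent terms in $[0,2]$, with mean at least $(\Delta-\varepsilon/2)n^2$. By Hoeffding's inequality, $\operatorname{err}(P)<\Delta-\varepsilon$ has probability at most $e^{-\varepsilon^2n^2/4}$. A union bound shows that, except with probability $e^{-\varepsilon^2n^2/8}$, every $0/1$ matrix with at most $cn^2$ profiles has error at least $\Delta-\varepsilon$.

Now let $P$ be as in (b). By (2), each level set $\mathbf 1[P>s]$ has at most $cn^2$ profiles. Since $\operatorname{err}(P)=\int_0^1\operatorname{err}(\mathbf 1[P>s])\,ds$, the claim follows. □

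In (a), constants in the same block are interchangeable. If $A'$ is the only evidence and the clauses mention no constants, the lifted network therefore has size independent of $n$.

Part (b) applies with $P$ equal to the edited evidence. This evidence may be placed on $R$ itself ($k=0$), or on a predicate $Obs$ with a clause $Obs(x,y)\Rightarrow R(x,y)$ ($k=1$). Suppose, for example, that 10% of the tuples of a block relation are flipped at random. Then no edit of 9.9% of the tuples gives $o(n^2)$ supernodes, even if LNC stops after three iterations.

The lower bound also applies to the computed marginals.

**Corollary 1.** *Let the MLN consist of $Obs(x,y)\Rightarrow R(x,y)$ with weight $w$ and clause (1) with weight $\beta/n$, where $0<6\beta<w$. Let $Obs=A$ be drawn from $W$. There is $\eta=\eta(w,\beta)>0$ such that, on the event of Theorem 2, the following holds. If any replacement of the evidence gives an exact lifted network with at most $cn^2$ supernodes of $R$, then its beliefs differ from the true marginals of $R$ by at least $\eta(\Delta-\varepsilon)$ on average.*

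*Proof.* Each atom lies in at most $3n$ groundings of (1), so the true log-odds of $R(u,v)$ are within $3\beta$ of $wA_{uv}$. Let $p_0<p_1$ have log-odds $3\beta$ and $w-3\beta$, and put $\eta=p_1-p_0$. The map $p\mapsto(p-p_0)/\eta$, clipped to $[0,1]$, is $1/\eta$-Lipschitz and sends the true marginals to $A$. Apply Theorem 2(b) to the image of the beliefs. □

## 5 Noise Tolerance in Sparse Networks

Now let $\Gamma$ be a graph on $n\ge2$ vertices. Each vertex $v$ carries a query atom and an evidence bit $x_v$, and each edge carries the same symmetric feature. Image denoising has this form. The supernodes of the query atoms are the classes of the coarsest *equitable partition*: vertices of a class have the same bit, and the same number of neighbors in each class.

An *$\varepsilon$-edit* makes at most $\varepsilon n$ changes, each of which flips a bit, adds an edge or removes an edge. We compare two quantities:

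- $K_\varepsilon(\Gamma,x)$ is the least number of classes that an $\varepsilon$-edit can achieve.
- $s_\varepsilon(\Gamma)$ is the least $s$ such that removing at most $\varepsilon n$ edges leaves components of at most $s$ vertices.

**Theorem 3.** *For $d\ge2$ and $0<p\le1/2$ there is $c>0$ with the following property. Let $\Gamma$ have maximum degree at most $d$. Let the bits $x_v$ be independent, each taking both values with probability at least $p$. For $0<\varepsilon<1$, put $s=s_\varepsilon(\Gamma)$ and $\varepsilon'=c\varepsilon/\log(2/\varepsilon)$. Then $K_\varepsilon(\Gamma,x)\le(2s)^{(d+1)s}$ always, and with probability at least $1-e^{-c\varepsilon n}$,*
$$K_{\varepsilon'}(\Gamma,x)\ge c\min\{e^{cs},\ \varepsilon n/\log n\}.$$

*Proof.* For the upper bound, cut $\Gamma$ into components of at most $s$ vertices. Classify each vertex by its rooted, labeled component. This partition is equitable and has at most $s(2s^d)^s$ classes.

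For the lower bound, let $K$ be the integer part of the right side. We may assume $K\ge1$, which forces $s$ to be large when $c$ is small. We bound the probability that some $\varepsilon'$-edit has an equitable partition with at most $K$ classes.

Let $M$ be the set of vertices whose bit or incident edges are edited, so $|M|\le2\varepsilon'n$. The *table* of the partition records, for each class of degree at most $d$, its bit and the multiset of classes of its neighbors. There are at most $(3(K+1)^d)^K$ tables. Fix $M$ and a table.

Let $r$ be a large integer depending on $d$ and $p$. Consider a component of $\Gamma-M$ with $m>d^{10r+1}$ vertices, and take distances, balls $B_t(v)$ and spheres $S_t(v)$ inside it. All spheres of radius at most $10r$ are nonempty. Call $v$ *clean* if no vertex of $B_{10r}(v)$ is adjacent to $M$.

*Testing a class.* Let $v$ be clean and $t\le10r$. The class of $v$ and the table determine the sum of the endpoint bits over all $t$-step walks from $v$. This sum has positive coefficients on $S_t(v)$ and involves no bit farther away.

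A sum of $j$ independent variables, each with all atoms at most $1-p$, has all atoms $O((pj)^{-1/2})$ (Rogozin 1961). Its atoms are also at most $1-p$. They are therefore at most $(2j)^{-a}$ for some $a=a(p)>0$. Expose the spheres in order. The bits in $B_\ell(v)$, $\ell\le10r$, are compatible with a given class for $v$ with probability at most
$$\exp\Big(-a\sum_{t\le\ell}\log(2|S_t(v)|)\Big).\tag{3}$$

Put $b=(a\log2)/4$. Call $v$ *thick* if $|S_t(v)|>e^{br}$ for some $t\le10r$, and *thin* otherwise. With radius $\ell=r$, (3) is at most $e^{-4br}$. For a thick vertex and radius $\ell=10r$, the inequality $|S_{t-1}|\ge|S_t|/d$ shows that (3) is at most $\exp(-ab^2r^2/(4\log d))$. Call these exponents, $4br$ and $ab^2r^2/(4\log d)$, the *gains* of the two tests.

*Guessing a class.* Suppose the class of a vertex $v'$ at distance $j$ from $v$ is known. Following the table for $j$ steps gives a list of at most $d^j$ candidates for the class of $v$.

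The list is shorter if $v$ is clean and thin and $j\le2r+1$. Every walk in the table lifts to a walk from $v'$, so every candidate occurs in $B_{10r}(v)$. There are then at most $(10r+1)e^{br}\le e^{2br}$ candidates. Accordingly, define the *cost* of the guess as $2br$ if $v$ is thin and $j\le2r+1$, and as $j\log d$ otherwise.

*Choosing anchors.* We construct a sequence of *anchors* with disjoint test balls. Each anchor after the first is guessed from an earlier one within distance $82r$. The total gain will exceed the total cost by at least $c_1m$, where $c_1=c_1(d,p)>0$. Let $T$ be a maximal set of thick vertices at pairwise distance more than $20r$, and let $\alpha>0$ be small in terms of $r$.

Suppose first that $|T|\le\alpha m$. Start anywhere, and keep adding a vertex at distance exactly $2r+1$ from the current anchors. Use radius $r$ for every test. This gives at least $m/d^{2r+1}$ anchors, and each thin one has net gain at least $1$. There are at most $\alpha md^{20r+1}$ thick vertices, each of bounded cost. For small $\alpha$ the net gain is at least $m/(2d^{2r+1})$.

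Suppose next that $|T|>\alpha m$. Every vertex of $T$ will be an anchor of radius $10r$. Grow a tree from one of them. In each round, take the unused vertex of $T$ closest to the tree, and attach it by a shortest path, of length $L$ say. On this path, place anchors of radius $r$ at distances $20r+1+i(2r+1)$ from the old tree, for all $i\ge0$ for which this is less than $L-20r$.

These intermediate anchors are farther than $20r$ from the old tree. By the choice of the closest vertex, they are also farther than $20r$ from every unused vertex of $T$. So they are thin, and all test balls are disjoint. Every vertex of the tree stays within $41r$ of an anchor. In each round, all guesses except the first and last therefore cost $2br$, and those two cost $O(r)$. The new vertex of $T$ gains $\Omega(r^2)$. For large $r$ each round has net gain at least $1$, and the total is at least $\alpha m$.

*The union bound.* There are $K$ choices for the class of the first anchor. Omit the test at each unclean anchor, and use the list of size $d^j$ there. This loses a bounded amount per unclean vertex. Tests on disjoint balls are independent. Hence the component is compatible with $M$ and the table with probability at most
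$$K\exp\big(-c_1m+O(\text{number of its unclean vertices})\big).$$
In total there are $O(\varepsilon'n)$ unclean vertices.

The components of $\Gamma-M$ with at least $s$ vertices together contain at least $\varepsilon n/(2d)$ vertices. Otherwise we could remove all edges at these vertices and at $M$, contradicting the minimality of $s$. Each such component has $K\le e^{c_1m/2}$. The probability for fixed $M$ and table is thus at most $\exp(-c_1\varepsilon n/(4d)+O(\varepsilon'n))$.

There are $\exp(O(\varepsilon'\log(1/\varepsilon'))n)$ choices of $M$ and $\exp(O(c\varepsilon n))$ tables. For small $c$, the total probability is at most $e^{-c\varepsilon n}$. □

A graph sequence is *hyperfinite* if $s_\varepsilon$ stays bounded for every $\varepsilon>0$ (see Elek 2012). For bounded-degree graphs of growing size with this noise, Theorem 3 shows that $K_\varepsilon$ stays bounded in probability for every $\varepsilon$ exactly when the sequence is hyperfinite.

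On expanders, $s_\varepsilon=\Omega(n)$ for small $\varepsilon$, so a small tolerance saves at most a logarithmic factor. On square grids that are large in terms of $\varepsilon$, $s_\varepsilon=\Theta(\varepsilon^{-2})$. For a noisy image and small $\varepsilon$, $\log K_\varepsilon$ is therefore $\varepsilon^{-2}$ up to factors polylogarithmic in $1/\varepsilon$.

## 6 Counting Liftable Relations

We now prove Theorem 1. In a large family of matrices, two rows become nearly independent once a few other rows are revealed. We show that nearly independent rows of high entropy are likely to have a profile that has not been seen before.

Write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the trace norm. The mean and covariance of a law $\pi$ are $m_\pi$ and $\Sigma_\pi$. The letter $g$ denotes a standard Gaussian vector independent of everything else. We use three standard results.

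- *Variational formula.* $\log\mathbb E_\nu e^f=\max_\pi(\mathbb E_\pi f-\mathrm{KL}(\pi\|\nu))$.
- *Transport inequality* (Talagrand 1996). For every random vector $z$, the quadratic Wasserstein distance satisfies $W_2(z,g)^2\le2\,\mathrm{KL}(z\|g)$.
- *Regularization* (Lasry and Lions 1986). A bounded $a$-Lipschitz function on $\mathbb R^n$ is uniformly within $a^2$ of an $a$-Lipschitz function with $1$-Lipschitz gradient.

### Regular Distributions

Call a finitely supported law $\nu$ on a Euclidean space *$\lambda$-regular*, where $\lambda\ge1$, if $|y|^2\le\lambda n$ on its support and every law $\pi$ satisfies
$$|m_\pi-m_\nu|^2\le\lambda\,\mathrm{KL}(\pi\|\nu),\qquad\|\Sigma_\pi-\Sigma_\nu\|_1^2\le\lambda n\,\mathrm{KL}(\pi\|\nu).$$
Linear maps of norm at most $1$ preserve regularity, because a law on the image lifts with the same divergence. By the variational formula, the inequality for means alone implies
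$$\log\mathbb E_\nu e^{\langle v,y-m_\nu\rangle}\le\lambda|v|^2/4,\qquad\Sigma_\nu\preceq\lambda I.\tag{4}$$

**Lemma 1.** *For $q,D\ge1$ and $\eta>0$ there is $\lambda$ such that every finite nonempty $S\subset[-q,q]^{Dn}$ supports a $\lambda$-regular law of entropy at least $\log|S|-\eta n$.*

*Proof.* Put $\tau=\eta/(2q^2D)$. Among laws on $S$, let $\nu$ maximize
$$\Phi(\pi)=H(\pi)-\tau\operatorname{Tr}\Sigma_\pi-\tau\log\det(I+\Sigma_\pi).$$
Comparison with the uniform law gives the entropy bound. Write $m=m_\nu$, $\Sigma=\Sigma_\nu$ and $V=I+(I+\Sigma)^{-1}$. Define
$$\Lambda(\pi)=H(\pi)-\tau\,\mathbb E_\pi(y-m)^{\top}V(y-m)+\text{const},$$
with the constant chosen so that $\Lambda(\nu)=\Phi(\nu)$. For $B=(I+\Sigma)^{-1/2}(\Sigma_\pi-\Sigma)(I+\Sigma)^{-1/2}$, direct calculation gives
$$\Phi(\pi)-\Lambda(\pi)=\tau\big[(m_\pi-m)^{\top}V(m_\pi-m)+\operatorname{Tr}B-\log\det(I+B)\big]\ge0.$$
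So $\nu$ also maximizes $\Lambda$, which is entropy plus an affine function. It follows that $\mathrm{KL}(\pi\|\nu)=\Lambda(\nu)-\Lambda(\pi)\ge\Phi(\pi)-\Lambda(\pi)$.

In particular $|m_\pi-m|^2\le\mathrm{KL}(\pi\|\nu)/\tau$, and hence $\Sigma\preceq I/\tau$. For $b>-1$ we have $b-\log(1+b)\ge b^2/(2+2|b|)$. Applying this to the eigenvalues of $B$ and using Cauchy–Schwarz,
$$\|B\|_1^2\le(2/\tau)(Dn+\|B\|_1)\,\mathrm{KL}(\pi\|\nu).$$
Finally, $\|B\|_1\le2q^2Dn$ and $\|\Sigma_\pi-\Sigma\|_1\le(1+1/\tau)\|B\|_1$. □

Sums of regular vectors are nearly Gaussian, even after conditioning on an event of exponentially small probability.

**Lemma 2.** *For $\lambda\ge1$ and $0<\varepsilon\le1$ there are $\kappa>0$ and $t_0$ with the following property. Let $\nu$ be $\lambda$-regular on $\mathbb R^n$, let $t\ge t_0$ be even, and let $(y_1,\dots,y_t)$ have law $\pi$ with $\mathrm{KL}(\pi\|\nu^{\otimes t})\le\kappa n$. Put $Y=t^{-1/2}\sum_j(-1)^jy_j$, and let $Z\sim\mathcal N(0,\Sigma_\nu)$. Then $|\mathbb EF(Y)-\mathbb EF(Z)|\le\varepsilon\sqrt n$ for every bounded $1$-Lipschitz $F$.*

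*Proof.* Translate so that $m_\nu=0$. This leaves $Y$ unchanged, and now $|y|^2\le4\lambda n$. Regularize $aF$, with $a=\varepsilon\sqrt n/4$, to obtain $f$. It suffices to show $|\mathbb Ef(Y)-\mathbb Ef(Z)|\le2a^2$. Set
$$\theta=t^{-1/2},\qquad L=t^{1/16},\qquad\sigma=1/L,\qquad\rho=\theta L/\sigma=t^{-3/8}.$$

*One step.* Let $h$ have $1$-Lipschitz gradient and $|\nabla h|\le\sqrt n$, and put $\Psi(\xi)=\mathbb Eh(\xi+\sigma g)$. Fix $\xi$ and write $Q=\nabla^2\Psi(\xi)$, which has operator norm at most $1$. For a square-integrable random vector $u$, let $w=W_2(u+Lg,Lg)$. We claim that
$$\Big|\mathbb E\Psi(\xi+\theta u)-\Psi(\xi)-\theta\langle\nabla\Psi(\xi),\mathbb Eu\rangle-\tfrac{\theta^2}2\operatorname{Tr}(Q\,\mathbb Euu^{\top})\Big|\le\theta^2(2w^2+t^{-1/2}n).\tag{5}$$

Take an optimal coupling $u+Lg=Lg'+e$, with $g'$ standard Gaussian and $\mathbb E|e|^2=w^2$. Let $\Psi_0$ be $h$ smoothed at scale $\sigma\sqrt{1-\rho^2}$. Then $\mathbb E\Psi(\xi+\theta u)=\mathbb E\Psi_0(\xi+\theta Lg'+\theta e)$. Up to an error of $\theta^2w^2/2$, this equals
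$$\Psi(\xi)+\theta\,\mathbb E\langle\nabla\Psi_0(\xi+\theta Lg'),e\rangle.$$

As a function of $g'$, the gradient here is obtained from $\nabla h(\xi+\sigma g')$ by multiplying the Hermite component of degree $j$ by $\rho^j$. It therefore equals $\nabla\Psi(\xi)+\theta LQg'$ plus a remainder of $L^2$ norm at most $\rho^2\sqrt n$. Comparing moments in the coupling gives
$$\mathbb Ee=\mathbb Eu,\qquad2L\,\mathbb E\langle Qg',e\rangle=\operatorname{Tr}\big(Q(\mathbb Euu^{\top}-\mathbb Eee^{\top})\big).$$
The total error is at most $\theta^2w^2+\theta\rho^2\sqrt n\,w$, which proves (5).

*The size of $w$.* Let $u$ have the conditional law of $y_j$ given $y_1,\dots,y_{j-1}$, and let $\kappa_j$ be its divergence from $\nu$. By the chain rule, $\sum_j\mathbb E\kappa_j\le\kappa n$. For independent $y,y'\sim\nu$, let $\psi$ be the density of $y/L+g$ relative to the law of $g$. Data processing, the variational formula and (4) give
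$$\begin{aligned}\mathrm{KL}(u/L+g\,\|\,g)&\le\kappa_j+\mathbb E\log\psi(u/L+g)\le2\kappa_j+\log\mathbb E\psi(y/L+g)\\&=2\kappa_j+\log\mathbb Ee^{\langle y,y'\rangle/L^2}\le2\kappa_j+\lambda^2n/L^4.\end{aligned}$$
By the transport inequality, $w^2\le4L^2\kappa_j+2\lambda^2n/L^2$. The same holds for $-u$. For $u=Z$, the linear coupling gives $w^2\le\lambda^2n/L^2$.

*Summation.* At step $j$, use (5) with $h(\xi)=\mathbb Ef(\xi+\sqrt{1-j/t}\,Z)$ and $\xi=\theta\sum_{i<j}(-1)^iy_i$, to compare $(-1)^jy_j$ with an independent copy of $Z$. Their conditional means differ by at most $\sqrt{\lambda\kappa_j}$. Their second moments differ by at most $\sqrt{\lambda n\kappa_j}+\lambda\kappa_j$ in trace norm. The differences telescope, and removing the smoothing costs at most $\sigma^2n$. For $\kappa\le1$, Cauchy–Schwarz now gives
$$|\mathbb Ef(Y)-\mathbb Ef(Z)|\le\big(\sqrt{\lambda\kappa}+O_\lambda(t^{-1/8})\big)n.$$
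This is at most $2a^2$ for small $\kappa$ and large $t$. □

**Lemma 3.** *For $\lambda\ge1$ and $b>0$ there are $\kappa,\theta_0>0$ such that the following holds for large $n$. If $\mu,\nu$ are $\lambda$-regular on $\mathbb R^n$ and $\operatorname{Tr}(\Sigma_\mu\Sigma_\nu)\ge bn$, then*
$$\mathbb E_{x\sim\mu}\big|\mathbb E_{y\sim\nu}e^{i\theta\langle x,y\rangle}\big|\le2e^{-\kappa\theta^2n}\qquad\text{for }|\theta|\le\theta_0.$$

*Proof.* Write $\Sigma=\Sigma_\nu$. Fix $x'$, and suppose the event $(x-x')^{\top}\Sigma(x-x')\le bn/2$ has positive probability under $\mu$. The conditional law $\pi$ has $\operatorname{Tr}(\Sigma_\pi\Sigma)\le bn/2$, so $\|\Sigma_\pi-\Sigma_\mu\|_1\ge bn/(2\lambda)$. By regularity the event has probability at most $e^{-b^2n/(4\lambda^3)}$. Thus, for independent $x,x'\sim\mu$ and some $b'=b'(\lambda,b)\in(0,1)$,
$$\mathbb E\exp\big(-\tfrac12(x-x')^{\top}\Sigma(x-x')\big)\le e^{-b'n}.\tag{6}$$

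Assume $\theta\ne0$, and choose an even $t$ with $1\le t\theta^2\le2$. Put $z=\theta\sqrt t\,x$ and $\varphi(\xi)=\mathbb Ee^{i\langle\xi,z\rangle}$. Let $Y,Z$ be as in Lemma 2, with independent $y_j\sim\nu$. Then
$$\mathbb E_x\big|\mathbb E_ye^{i\theta\langle x,y\rangle}\big|^t=\mathbb E\varphi(Y).\tag{7}$$

Let $\mathcal S=\{\xi:|\varphi(\xi)|\ge e^{-2\kappa n}\}$. We first show that $Z$ is usually far from $\mathcal S$. Put $s^2=b'/(2+4\lambda)$ and $\tilde\varphi(\xi)=\mathbb Ee^{s^2|z|^2/2+i\langle\xi,z\rangle}$, so that $\varphi(\xi)=\mathbb E\tilde\varphi(\xi+sg)$. Shifting $g$ and applying Cauchy–Schwarz gives
$$|\varphi(\xi+v)|^2\le e^{|v|^2/s^2}\,\mathbb E|\tilde\varphi(\xi+sg)|^2.$$
Since $|z|^2\le2\lambda n$, expanding the square and using (6) yields
$$\mathbb E\sup_{|v|\le s^2\sqrt n}|\varphi(Z+v)|^2\le e^{s^2n+2\lambda s^2n-b'n}=e^{-b'n/2}.$$
For $\kappa\le b'/16$ and large $n$, Markov's inequality shows that $\operatorname{dist}(Z,\mathcal S)\ge s^2\sqrt n$ with probability at least $1/2$.

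Suppose $\Pr(Y\in\mathcal S)\ge e^{-2\kappa n}$. Condition on this event, which has divergence at most $2\kappa n$. The function $F=\min(\operatorname{dist}(\cdot,\mathcal S),s^2\sqrt n)$ then has $\mathbb EF(Y)=0$ and $\mathbb EF(Z)\ge s^2\sqrt n/2$. For small $\kappa$ and $\theta_0$, this contradicts Lemma 2 with $\varepsilon=s^2/4$.

Hence (7) is at most $2e^{-2\kappa n}$. Jensen's inequality and $1/t\ge\theta^2/2$ finish the proof. □

### Bundles

One inner product takes only $O(n)$ values, too few to produce $n^2$ profiles. We therefore track several at once.

A *$(q,D)$-bundle* is a tuple $X=(x^1,\dots,x^D)$ of vectors in $\mathbb Z^n$ with two properties:

- All the $x^a$ have the same vector of absolute values. It lies in $\{0,\dots,q\}^n$ and is called the *modulus* of $X$.
- For every $\beta\in\mathbb R^D$, the vector $x^\beta=\sum_a\beta_ax^a$ satisfies $|x^\beta|^2\le2q^2n|\beta|^2$.

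The *type* $\tau(X,Y)$ of two bundles is the matrix of inner products $\langle x^{a'},y^a\rangle$.

**Lemma 4.** *For $q\ge1$ and $\eta>0$ there are $\gamma>0$ and $\ell\ge2$, independent of $D$, with the following property. For every $D$ there are $\kappa,\theta_0>0$ and, for large $n$, a family of laws on $(q,D)$-bundles, called pieces, such that:*

*(i) Every set of bundles with at least $e^{\eta n}$ distinct moduli supports a piece.*

*(ii) Every list of $\ell$ pieces has two entries $\mu,\nu$ that are linked. This means that there are an index $a$ and a subspace $V\subseteq\mathbb R^D$ of dimension $\lceil\gamma D\rceil$ with*
$$\mathbb E_{X\sim\mu}\big|\mathbb E_{Y\sim\nu}e^{i\langle x^\beta,y^a\rangle}\big|\le2e^{-\kappa|\beta|^2n}\qquad(\beta\in V,\ |\beta|\le\theta_0),\tag{8}$$
*and that the same holds, for some index and subspace, with $\mu$ and $\nu$ exchanged.*

*Proof.* Take $\lambda$ from Lemma 1 with $\eta/2$ in place of $\eta$. A piece is a $\lambda$-regular law under which the modulus has entropy at least $\eta n/2$. For (i), keep one bundle per modulus and apply Lemma 1.

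Under a piece, each $x^a$ has entropy at least $\eta n/2$. By rounding coordinates and using Fano's inequality, there is $s=s(q,\eta)>0$ with $H(x^a\mid x^a+sg)\le\eta n/4$. Hence
$$\eta n/4\le I(x^a;x^a+sg)\le\tfrac12\log\det(I+\operatorname{Cov}(x^a)/s^2).$$
The covariance has trace at most $q^2n$. If fewer than $\zeta n$ of its eigenvalues are at least $\zeta$, concavity bounds the right side by
$$\tfrac n2\big(\zeta/s^2+\zeta\log(1+q^2/(\zeta s^2))\big).$$
This is less than $\eta n/4$ for a small $\zeta=\zeta(q,\eta)<1$. So the projection $\Pi^a$ onto the eigenvalues at least $\zeta$ has rank at least $\zeta n$.

Let $P=D^{-1}\sum_a\Pi^a$ and $\ell=\lceil2/\zeta^2\rceil$. For $\ell$ pieces,
$$\sum_{i,j}\operatorname{Tr}(P_iP_j)\ge\frac1n\Big(\sum_i\operatorname{Tr}P_i\Big)^2\ge\ell^2\zeta^2n.$$
The terms with $i=j$ contribute at most $\ell n$. So two entries $\mu,\nu$ of the list have $\operatorname{Tr}(P_\mu P_\nu)\ge\zeta^2n/2$, a condition symmetric in $\mu$ and $\nu$.

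Choose $a$ with $\operatorname{Tr}(P_\mu\Pi_\nu^a)\ge\zeta^2n/2$. On $\mathbb R^D$, consider the quadratic form
$$\beta\mapsto n^{-1}\operatorname{Tr}\big(\operatorname{Cov}_\mu(x^\beta)\,\Pi_\nu^a\big).$$
Its trace is at least $\zeta^3D/2$. Its eigenvalues lie in $[0,2q^2]$, by the definition of a bundle. At least $\gamma D$ of them are therefore at least $\zeta^3/4$, where $\gamma=\zeta^3/(8q^2)$. For a unit vector $\beta$ in their span,
$$\operatorname{Tr}\big(\operatorname{Cov}_\mu(x^\beta)\operatorname{Cov}_\nu(y^a)\big)\ge\zeta^4n/4.$$
Both $x^\beta$ and $y^a$ have $\lambda$-regular laws, so Lemma 3 gives (8). □

For independent bundles with linked laws, (8) implies
$$\mathbb E_X\max_\tau\Pr_Y\big(\tau(X,Y)=\tau\big)=O\big(n^{-\lceil\gamma D\rceil/2}\big),\tag{9}$$
and likewise with $X$ and $Y$ exchanged. To see this, let $\beta$ be the difference of two independent uniform points in the ball of radius $\theta_0/2$ in $V$. Its characteristic function is nonnegative, so $\mathbf 1[z=0]\le\mathbb Ee^{i\langle\beta,z\rangle}$ for all $z\in\mathbb R^D$. Apply this to column $a$ of $\tau(X,Y)-\tau$, and integrate (8) against the bounded density of $\beta$.

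The next lemma transfers such bounds to dependent bundles.

**Lemma 5.** *Fix $q,D\ge1$ and $\delta>0$, and use Lemma 4 with $\eta=\delta/4$. There are $\alpha,\omega,\varepsilon_0>0$ such that the following holds for large $n$. Let $X_1,\dots,X_n$ be random $(q,D)$-bundles whose moduli have joint entropy at least $\delta n^2$. Then there is $k\in[\alpha n,n/2]$ with this property.*

*Independently of the bundles, choose a uniform $k$-set $F\subset[n]$ and uniform distinct $u,v\notin F$. Let $\mathcal E$ be a set of pairs of bundles, which may depend on $F,u,v$ and $X_F=(X_w)_{w\in F}$. If always $(\mu\otimes\nu)(\mathcal E)\le\varepsilon_0$ for all linked $\mu,\nu$, then $\Pr((X_u,X_v)\notin\mathcal E)\ge\omega$.*

*Proof.* There are at most $e^{Cn}$ bundles, where $C=\log((q+1)2^D)$. We may assume $\delta\le C$. Put $\alpha=\delta/(4C)$.

Let $h_k$ be the average of $H(X_v\mid X_F)$ over $F$ and $v$. It lies in $[0,Cn]$, and $h_k-h_{k+1}$ is the average of $I(X_u;X_v\mid X_F)$. Choose $k\in[\alpha n,2\alpha n]$ for which this difference is at most $2C/\alpha$.

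Given $F$ and $X_F$, decompose the conditional law of each $X_w$, $w\notin F$, as follows. While the remaining measure has at least $e^{\eta n}$ moduli in its support, subtract the largest possible multiple of a piece supported there. Each subtraction shrinks the support. We obtain a mixture of pieces and one remainder with fewer than $e^{\eta n}$ moduli. Draw a label $L_w$ naming the component, from its posterior given $X_F$ and $X_w$, independently for different $w$.

Let $m$ be the number of labels that are pieces, and fix $F$. Since $H(X_F)\le\delta n^2/2$, the conditional entropies of the moduli outside $F$ sum to at least $\delta n^2/2$. Each is at most $\log2+\eta n+Cn\Pr(L_w\text{ is a piece})$. Hence $\mathbb Em\ge\alpha n-1$.

Averaging Lemma 4(ii) over $\ell$-subsets shows that at least $m^2/\ell^2-1$ ordered pairs of labels are linked. So the event $\mathcal L$ that $L_u,L_v$ are linked pieces has probability at least $\alpha^2/(2\ell^2)$. Call this number $2\omega$.

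Let $\mathbb P$ be the law of $(F,u,v,X_F,X_u,L_u,X_v,L_v)$. Obtain $\mathbb Q$ from it by making $(X_u,L_u)$ and $(X_v,L_v)$ independent given $(F,u,v,X_F)$. Labels are drawn by the same rule under both laws, so $\mathrm{KL}(\mathbb P\|\mathbb Q)\le2C/\alpha$. By hypothesis $\mathbb Q(\mathcal L\cap\mathcal E)\le\varepsilon_0$. Data processing gives
$$\mathbb P(\mathcal L\cap\mathcal E)\le\frac{2C/\alpha+\log2}{\log(1/\varepsilon_0)},$$
which is at most $\omega$ for small $\varepsilon_0$. □

### Two Iterations of Refinement

We use Lemma 5 twice, once for each iteration of LNC in (2).

**Lemma 6.** *For every $\delta>0$ there is an integer $q$ such that the following holds for each fixed $m$ and large $n$. Given residues $r_{uv}$ modulo $q$ and sets $T_u$ of at most $m$ integers, at most $e^{\delta n^2}$ matrices $A\in\{0,1\}^{n\times n}$ satisfy*
$$G_{uv}\in T_u\quad\text{or}\quad G_{uv}\equiv r_{uv}\pmod q\qquad\text{for all }u\ne v.$$

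*Proof.* Otherwise let $A$ be uniform among these matrices, and apply Lemma 5 to its rows, which are $(1,1)$-bundles. Let $\mathcal E$ be the set of pairs whose inner product satisfies the displayed condition for $(u,v)$.

Take independent $x,y$ with linked laws. By (9), $\Pr(\langle x,y\rangle\in T_u)=o(1)$. With $J=\lfloor\theta_0q/(2\pi)\rfloor$, inequality (8) gives
$$\Pr(\langle x,y\rangle\equiv r_{uv})\le\mathbb E\Big|\frac1J\sum_{j=1}^Je^{2\pi ij(\langle x,y\rangle-r_{uv})/q}\Big|^2\le\frac1J+o(1).$$
Choose $q$ so that $1/J\le\varepsilon_0/2$. By Lemma 5 the condition fails with positive probability, a contradiction. □

*Proof of Theorem 1.* Take $q$ from Lemma 6 with $\delta/3$ in place of $\delta$. Take $\gamma$ from Lemma 4 for this $q$ and $\eta=\delta/8$. Let $D$ be a power of two with $\gamma D\ge5$, and let $(\chi_{aj})$ be a $D\times D$ matrix of signs with orthogonal rows.

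*Encoding.* Given $A$, let $T_u$ be the set of values that occur more than $n/D$ times in row $u$ of $G$. Then $|T_u|\le D$. Distribute the other values of the row among $D$ groups: take them in increasing order, and put each into the first group that so far covers the fewest entries. Each group covers at most $2n/D$ entries.

Define $X_u$ by setting $x_u^a(w)=0$ if $G_{uw}\in T_u$, and $x_u^a(w)=\chi_{aj}\,r$ otherwise. Here $j$ is the group of $G_{uw}$, and $r\in\{1,\dots,q\}$ is its residue modulo $q$. By orthogonality,
$$|x_u^\beta|^2\le q^2\,\frac{2n}D\sum_j\Big(\sum_a\beta_a\chi_{aj}\Big)^2=2q^2n|\beta|^2,$$
so $X_u$ is a $(q,D)$-bundle.

The rule for encoding a value depends only on the multiset of entries in its row. The profile of $(u,v)$ therefore determines $\tau(X_u,X_v)$, and at most $N(A)$ types occur.

*Entropy.* There are at most $(n+2)^{Dn}$ choices of the sets $T_u$. By Lemma 6, each tuple of moduli arises from at most $(n+2)^{Dn}e^{\delta n^2/3}$ matrices.

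Suppose that more than $e^{\delta n^2}$ matrices have $N(A)\le cn^2$. For large $n$ they give at least $e^{\delta n^2/2}$ tuples of moduli. Keep one matrix per tuple, let $A$ be uniform among those kept, and apply Lemma 5 with $\delta/2$.

*New types.* Let $\mathcal E$ be the event that some other pair in $(F\cup\{u\})\times(F\cup\{v\})$ has the same type as $(u,v)$. There are at most $n^2$ other pairs. Given $X_F$, the type of each depends on at most one of $X_u$ and $X_v$. By (9), a product of linked laws gives $\mathcal E$ probability $O(n^2\cdot n^{-5/2})=o(1)$. By Lemma 5, the type of $(u,v)$ is unique in this product set with probability at least $\omega$.

Finally, split $F$ at random into parts $F_1,F_2$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Condition on $A$ and on the sets $F_1\cup\{u\}$ and $F_2\cup\{v\}$. The pair $(u,v)$ is uniform on their product. This product has at least $k^2/4$ elements, and at most $N(A)$ of them have a unique type. Hence
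$$\omega\le4cn^2/k^2\le4c/\alpha^2.$$
The constants $\omega$ and $\alpha$ depend only on $\delta$, so any $c<\omega\alpha^2/4$ gives a contradiction. □

## 7 Conclusion

We asked how much symmetry can be gained by editing the evidence. For dense exchangeable relations under a transitivity clause, no edit improves on the asymptotic threshold attained by hypercubes. For bounded-degree pairwise networks with independent noise, bounded lifted networks exist at every tolerance only when cutting the graph already provides them.

The results are asymptotic, and we have not optimized the constants. Theorem 2(a) shows that good hypercubes exist, without analyzing a particular heuristic for finding them. The lower bounds also leave room for methods that average unequal counts, such as early stopping on a sparse network. Open problems include predicates of higher arity, clauses other than transitivity, relations of intermediate density, and the logarithmic gaps in Theorem 3.
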